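# Dividend Thresholds under a Stochastic Interest Rate: a Sharp Payout Bound for Claims with Decreasing Failure Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer with a compound Poisson surplus pays dividends at a rate of at most $M$ until ruin. The discounting factor is integrable and independent of the claims, and it need not be Markovian. For claims with decreasing failure rate, we prove that the value function is concave and a threshold strategy is optimal under every nonnegative interest rate, provided that $M$ does not exceed the expected net profit rate. This bound is sharp. For every larger $M$ up to the premium rate, thresholds fail for some mixture of two exponential claim laws and some positive random interest rate, although they remain optimal for all deterministic nonnegative rates. For interest rates of either sign, including the Vasicek model, thresholds are optimal for exponential claims with nonnegative loading when $M$ is at most the premium rate, and this bound is also sharp. With positive loading and small $M$, the same conclusion holds for a class of claim laws containing the Pareto laws with finite mean. As a by-product, for claims with decreasing failure rate, the finite-time ruin probabilities are all convex in the initial capital if and only if the loading is nonnegative.

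**Keywords:** Optimal dividends, Stochastic interest rate, Threshold strategy, Decreasing failure rate, Vasicek model, Finite-time ruin probability

## 1 Introduction

De Finetti [7] suggested valuing an insurance company by its expected discounted dividends before ruin. When the dividend rate is bounded by a constant $M$, the natural policy is a threshold strategy: pay nothing below a certain surplus level and pay at rate $M$ above it. Under a constant interest rate its optimality was proved by Asmussen and Taksar [2] for Brownian motion, by Gerber and Shiu [10] for exponential claims, and by Kyprianou, Loeffen and Pérez [13] for completely monotone jump densities. In the compound Poisson model these results only need $M$ to be smaller than the premium rate $c$. General claims may require several bands, see Azcue and Muler [3]. For unrestricted dividends, Loeffen and Renaud [15] showed that a decreasing failure rate (DFR) makes a barrier optimal. Miao [16] recently obtained optimal barriers on a finite horizon for exponential claims with renewal arrivals.

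Less is known when the interest rate is random. For a Brownian surplus, Eisenberg [8] and Eisenberg, Kremsner and Steinicke [9] studied Ornstein–Uhlenbeck rates. Optimal barriers were found by Akyildirim et al. [1] for Markov chain rates and by Bandini et al. [4] for Cox–Ingersoll–Ross rates. Regime-switching models with jumps are treated in [11] and, for small dividend rates, in [18]. Tian and Zhang [17] considered the compound Poisson model with bounded dividend rates. For exponential claims, $M<c$ and a geometric Brownian discounting factor they found an optimal threshold. For the Vasicek model they proved that the value function is a viscosity solution of the HJB equation, and they left the optimal strategy open.

We ask whether the threshold rule survives when no particular model is assumed for the interest rate. The answer depends on $M$ in a way that has no counterpart in the constant-rate results above. Let $d$ be the premium rate minus the expected claims per unit time. Suppose that the claims are DFR, and that the discounting factor is integrable and independent of them. We prove that the value function is concave, and that a threshold determined by the interest rate information is optimal, in each of the following cases.

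| Interest rate | Further assumptions | Range of $M$ | Theorem |
|---|---|---|---|
| deterministic, nonnegative | none | $M\le c$ | 4.1 |
| random, nonnegative | none | $M\le d$ | 4.2 |
| random, either sign | exponential claims, $d\ge0$ | $M\le c$ | 5.2 |
| random, either sign | $d>0$, bounded density, at most linear mean excess | $M\le M_0$ | 5.3 |

Here $M_0>0$ does not depend on the interest rate. Theorem 6.1 shows that the bounds in the second and third lines cannot be raised when $d>0$. Thus for $d<M\le c$ the randomness of a positive interest rate can destroy the threshold structure, while its variation in time cannot.

The main difficulty is that a claim does not preserve concavity, because the value drops to zero at ruin. Section 2 formulates the problem. Section 3 gives two linear conditions under which a claim does preserve concavity, and reduces the problem to a lattice. Sections 4 and 5 show that dynamic programming propagates these conditions. Section 6 contains the counterexamples.

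## 2 Problem Formulation

Let $S_t=\sum_{k=1}^{N_t}Y_k$ be a compound Poisson process with intensity $\lambda>0$. The claims are strictly positive, with distribution function $G$ and finite mean $\mu$. The premium rate is $c>0$, and
$$d=c-\lambda\mu .$$
Throughout the paper $G$ is **DFR**, which means that $\bar G=1-G$ is positive and log-convex on $[0,\infty)$. Then $G$ has a positive nonincreasing density $g$. Mixtures of exponential laws are DFR. They include the Pareto laws $\bar G(x)=(1+x/\beta)^{-\alpha}$ and the gamma and Weibull laws with shape parameter at most one.

The financial information is a filtration $(\mathcal G_t)$ that satisfies the usual conditions and is independent of $S$, with $\mathcal G_0$ trivial. A **discounting factor** is a nonnegative càdlàg $(\mathcal G_t)$-adapted process $D$ with
$$E\sup_{t\le T}D_t<\infty\quad\text{for all }T,\qquad E\int_0^\infty D_t\,dt<\infty. \tag{2.1}$$
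The main example is $D_t=\exp(-\int_0^t r_s\,ds)$ for a short rate $r$.

Put $\mathcal F_t=\mathcal G_t\vee\sigma(S_s:s\le t)$ and fix $M>0$. A strategy is an $(\mathcal F_t)$-progressive process $l$ with values in $[0,M]$. Starting from $x\ge0$ at time $t$, the surplus is
$$X_s=x+c(s-t)-(S_s-S_t)-L_s,\qquad L_s=\int_t^s l_v\,dv,$$
and the ruin time is $\tau=\inf\{s\ge t:X_s<0\}$. We let $X$ continue after $\tau$. The return function and the value function are
$$J_t(x,l)=E\Big[\int_t^\tau D_sl_s\,ds\,\Big|\,\mathcal G_t\Big],\qquad V_t(x)=\operatorname*{ess\,sup}_l J_t(x,l).$$

Let $b$ be a $(\mathcal G_t)$-progressive process with values in $[0,\infty]$. The **threshold strategy** at $b$ is defined by
$$l_s=0\ \text{ if }X_s<b_s,\qquad l_s=M\ \text{ if }X_s>b_s,\qquad\text{for a.e. }s.$$
The next lemma, with $y_s=x+c(s-t)-(S_s-S_t)-b_s$, shows that this rule determines a unique strategy, however irregular $b$ is.

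**Lemma 2.1.** *For each measurable $y:[t,\infty)\to[-\infty,\infty)$ there is an a.e. unique $l$ with values in $[0,M]$ such that $l=M$ a.e. on $\{L<y\}$ and $l=0$ a.e. on $\{L>y\}$. If $y^n\to y$ a.e., then $L^n\to L$ locally uniformly and $l^n\to l$ in the weak-star topology of $L^\infty$. If $y$ is a progressive process, then $l$ can be chosen progressive.*

**Proof.** Let $l,l'$ be solutions. Where $L>L'$, we have $L>y$ or $L'<y$, so $l\le l'$ a.e. there. Hence $|L-L'|$ is nonincreasing, which gives uniqueness.

Let $l^n$ be solutions for $y^n\to y$. Every subsequence has a further subsequence along which $l^n$ converges weak-star to some $l$ and $L^n\to L$ locally uniformly. At a.e. point of $\{L<y\}$ we have $l^n=M$ eventually, so $l=M$ a.e. on this set. Similarly $l=0$ a.e. on $\{L>y\}$. Thus $l$ is the solution for $y$, and the whole sequence converges.

For existence, define $l^n_s=M\mathbf 1_{\{L^n_{s-1/n}<y_s\}}$ recursively, with $L^n=0$ before $t$. This solves the problem for $y^n_s=y_s+L^n_s-L^n_{s-1/n}$, and $y^n\to y$. The construction shows that $L$ is adapted, and we take its upper left derivative as $l$. $\square$

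**Definition 2.2.** The model has the **threshold property** if the following two statements hold.

1. For every $t$, the function $V_t$ has a continuous concave version on $[0,\infty)$.
2. There is a progressive process $b$ satisfying
$$b_t=\inf\{x>0:\ V_t'(x+)\le D_t\}\quad\text{a.s., for a.e. }t, \tag{2.2}$$
whose threshold strategy is optimal for every initial time and every initial capital.

In Sections 3–5 we assume $M\le c$.

## 3 A General Process as a Discounting Factor

### 3.1 Discretizing the HJB Equation

We use a Markov chain approximation in the sense of Kushner and Dupuis [12]. Let $\delta\in(0,1]$ be the space step, $\varepsilon=\delta^2$ the time step, and $a=1-e^{-\lambda\varepsilon}$. We take $\delta$ so small that $a+\delta c\le\frac12$. For $k\ge0$ put
$$q_k=\bar G(k\delta),\qquad p_k=q_k-q_{k+1},\qquad \Pi_k=\sum_{j\ge k}q_j .$$
Thus $p$ is the law of $\lfloor Y_1/\delta\rfloor$. Since $\delta\Pi_1\le\mu$,
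$$a\Pi_1\le\delta\lambda\mu. \tag{3.1}$$
By log-convexity, $q_{k+j}/q_k$ is nondecreasing in $k$ for each $j\ge 0$. Hence $p_k/q_k$ and $q_k/\Pi_k$ are nonincreasing, and so is their product $p_k/\Pi_k$.

Sequences $v=(v_i)_{i\ge0}$ are extended by zero to $i<0$. We write
$$u_i=v_i-v_{i-1},\qquad z_i=u_i-u_{i+1},\qquad(\Gamma v)_i=\sum_{k\ge0}p_kv_{i-k},$$
and $u(v)$, $z(v)$ when the sequence must be specified. Note that $u_0=v_0$ and $z_{-1}=-u_0$. We call $v$ **concave** if $u_i\ge0$ for all $i\ge0$ and $z_i\ge0$ for all $i\ge1$. Its linear interpolation $v(\cdot)$ is then nonnegative, nondecreasing and concave on $[0,\infty)$.

For $n\ge1$ define the linear functionals
$$
\begin{aligned}
A_n(v)&=\sum_{k\ge1}q_k(u_{n-k}-u_n)=\sum_{k=1}^{n+1}\Pi_kz_{n-k}=v_{n-1}-(\Gamma v)_{n-1}-\Pi_1u_n,\\
B_n(v)&=\sum_{k\ge1}p_k(u_{n-k}-u_n)=\sum_{k=1}^{n+1}q_kz_{n-k}=u_n(\Gamma v)-u_n .
\end{aligned}\tag{3.2}
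$$
The equalities follow by summation by parts. The last expressions give
$$A_n-A_{n+1}=B_n-\Pi_1z_n. \tag{3.3}$$
We write $A(v)\ge0$ if $A_n(v)\ge0$ for all $n\ge1$, and likewise for $B$.

For a current discount value $\gamma\ge0$, the Bellman operator is
$$(T_\gamma v)_i=v_i+a(\Gamma v-v)_i+\delta H_\gamma(u_{i+1}),\qquad i\ge0,$$
where
$$H_\gamma(u)=\max_{0\le l\le M}\{(c-l)u+l\delta\gamma\}=cu+M(\delta\gamma-u)^+ .$$
Because $M\le c$, the function $H_\gamma$ is nondecreasing and $c$-Lipschitz.

**Lemma 3.1.**

1. *$T_\gamma$ is order preserving, and $T_\gamma(v+h)\le T_\gamma v+h$ for constants $h\ge0$.*
2. *If $u(v)\ge u(v')$ coordinatewise, then $u(T_\gamma v)\ge u(T_\gamma v')$.*
3. *If $v$ is concave and either $A(v)\ge0$ or $B(v)\ge0$, then $z_0\ge0$ and $T_\gamma v$ is concave.*

**Proof.** Part 1 follows from
$$(T_\gamma v)_i=\max_{0\le l\le M}\big\{(1-a-\delta(c-l))v_i+\delta(c-l)v_{i+1}+a(\Gamma v)_i+\varepsilon\gamma l\big\}.\tag{3.4}$$
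For part 2, we have $u_0(T_\gamma v)=(1-a+ap_0)u_0+\delta H_\gamma(u_1)$ and, for $n\ge1$,
$$u_n(T_\gamma v)=(1-a)u_n-\delta H_\gamma(u_n)+a\sum_{k\ge0}p_ku_{n-k}+\delta H_\gamma(u_{n+1}). \tag{3.5}$$
These expressions are nondecreasing in every coordinate of $u$.

For part 3, let $\omega_k=\Pi_k$ if $A(v)\ge0$, and $\omega_k=q_k$ otherwise. The hypothesis for $n=1$ reads $\omega_1z_0\ge\omega_2u_0$, so $z_0\ge0$. Hence only $z_{-1}$ can be negative. Since $p_k/\omega_k$ is nonincreasing, for $n\ge1$ we get
$$z_n(\Gamma v)=p_0z_n+\sum_{k=1}^{n+1}\frac{p_k}{\omega_k}\,\omega_kz_{n-k}\ \ge\ \frac{p_{n+1}}{\omega_{n+1}}\sum_{k=1}^{n+1}\omega_kz_{n-k}\ \ge0 .$$
Now (3.5) gives $z_n(T_\gamma v)\ge(1-a-\delta c)z_n+az_n(\Gamma v)\ge0$. Finally $u(T_\gamma v)\ge u(T_\gamma0)\ge0$ by part 2. $\square$

**Remark 3.2.** The condition $A(v)\ge0$ is the lattice form of
$$\mu V'(x)\le V(x)-\int_0^xV(x-y)\,dG(y).$$
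For exponential claims and concave $V$ it reduces to $\mu V'(0)\le V(0)$. That boundary inequality is used for the same purpose in [16, Lemma 4.2]. Comparing two convolutions through a monotone ratio of their kernels is a classical device for renewal sequences [6]; see [5] for the related concavity of DFR renewal functions.

Let $t_k=k\varepsilon$ and fix an integer $K$. Put $\gamma_k=D_{t_k}\mathbf 1_{\{k<K\}}$. Define random sequences by $v^k=0$ for $k\ge K$ and
$$w^k=E[v^{k+1}\mid\mathcal G_{t_k}],\qquad v^k=T_{\gamma_k}w^k. \tag{3.6}$$

### 3.2 Properties of the Value Function

The following theorem transfers concavity from the lattice to the original problem. It needs no smoothness of the value function.

**Theorem 3.3.** *Let $M\le c$. Suppose that, for all small $\delta$ and all $K$, the sequences $v^k$ in (3.6) are a.s. concave. Then the model has the threshold property.*

**Proof.** The $w^k$ are concave as well. Put $D^\delta_s=\gamma_{\lfloor s/\varepsilon\rfloor}$. By (2.1) and dominated convergence, we can choose $K=K(\delta)$, with $K\varepsilon\to\infty$ slowly enough, so that $D^\delta\to D$ in $L^1([0,\infty)\times\Omega)$.

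*Step 1: a controlled chain.* Adjoin i.i.d. uniform variables $\xi_k$ on $[0,1]$, independent of everything else. A lattice strategy is a sequence $l_k\in[0,M]$ adapted to $\mathcal H_k=\mathcal F_{t_k}\vee\sigma(\xi_j:j<k)$.

Fix $(t,x)$. Put $k_0=\lfloor t/\varepsilon\rfloor+1$ and $I_{k_0}=\lfloor x/\delta\rfloor$. If $(t_k,t_{k+1}]$ contains a claim and $Y$ is the first one, set $I_{k+1}=I_k-\lfloor Y/\delta\rfloor$. Otherwise set
$$I_{k+1}=I_k+\mathbf 1_{\{\xi_k\le\delta(c-l_k)/(1-a)\}}.$$
The reward at step $k$ is $\varepsilon\gamma_kl_k$, as long as $I$ has not become negative.

The noise in step $k$ is independent of $\mathcal H_k\vee\mathcal G_\infty$, and $E[v^{k+1}\mid\mathcal H_k]=w^k$. Hence, on $\{I_k\ge0\}$ and with $u=u_{I_k+1}(w^k)$,
$$\varepsilon\gamma_kl_k+E\big[v^{k+1}_{I_{k+1}}\,\big|\,\mathcal H_k\big]=v^k_{I_k}-\delta\big\{H_{\gamma_k}(u)-(c-l_k)u-l_k\delta\gamma_k\big\}. \tag{3.7}$$
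The braces are nonnegative and vanish for a maximizing $l_k$. So $v^{k_0}_{I_{k_0}}$ is the maximal conditional expected reward.

On $[t_k,t_{k+1})$, $k\ge k_0$, put $\hat X_s=\delta I_k$ and $\hat l_s=l_k$. On $[t,t_{k_0})$ put $\hat X_s=\delta I_{k_0}$ and $\hat l_s=0$. Let $\hat L_s=\int_t^s\hat l_v\,dv$. Let $l$ be any $[0,M]$-valued process with $|L-\hat L|\le3M\varepsilon$, and let $X$ be its surplus. Then for each $s>t$,
$$\hat X_s-X_s\to0,\qquad\min_{[t,s]}\hat X-\inf_{[t,s]}X\to0 \tag{3.8}$$
in probability as $\delta\to0$, uniformly over all such pairs of controls.

Indeed, the upward steps of $\delta I$, minus $(c-l_k)\varepsilon$, are martingale differences with variance at most $c\delta\varepsilon$. Their partial sums are controlled by Doob's inequality. Outside an event of probability $O(\varepsilon)$, no grid cell meeting $[t,s]$ contains two claims, and the two end cells contain none. Rounding the claims costs at most $\delta N_s$. Finally, $X_v\ge X_{t_{k+1}}-c\varepsilon$ for $v\in[t_k,t_{k+1}]$, which handles the infimum between grid points.

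*Step 2: convergence of the values.* Put $W^\delta_t(x)=E[v^{k_0}(x/\delta)\mid\mathcal G_t]$. We transfer strategies in both directions.

Given a lattice strategy, $\hat l$ is an ordinary strategy for each fixed value of $(\xi_k)$, and the lattice reward is
$$\int_t^\infty D^\delta_s\,\hat l_s\,\mathbf 1_{\{\min_{[t,s]}\hat X\ge0\}}\,ds .$$
Given an ordinary strategy $l$, take $l_{k_0}=0$ and $l_k=\varepsilon^{-1}\int_{t_{k-1}}^{t_k}l_s\,ds$ for $k>k_0$. Then $|L-\hat L|\le3M\varepsilon$, and the lattice reward is
$$\int_{t_{k_0}}^\infty D^\delta_{s+\varepsilon}\,l_s\,\mathbf 1_{\{\min_{[t,s+\varepsilon]}\hat X\ge0\}}\,ds .$$
Here $D^\delta_{\cdot+\varepsilon}\to D$ in $L^1$, and the extra step changes the minimum with probability at most $a$.

In either direction, give the imitating company a fixed positive amount of additional capital. By (3.8), the probability that it is ruined by time $s$ while the other company is not tends to zero, uniformly in the strategy. Since $D$ is integrable, the expected positive part of its shortfall in reward tends to zero uniformly.

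Strategies can be pasted along events $F\in\mathcal G_t$, so $E[\mathbf 1_FV_t(x)]=\sup_lE[\mathbf 1_FJ_t(x,l)]$. Taking the supremum over $F$ in the two comparisons gives, for $0<h<x$,
$$E\big(V_t(x)-W^\delta_t(x+h)\big)^+\to0,\qquad E\big(W^\delta_t(x-h)-V_t(x)\big)^+\to0 .$$
By concavity and nonnegativity, $W^\delta_t(x+h)\le\frac{x+h}{x-h}W_t^\delta(x-h)$. Also $EW^\delta_t(x)\le M\,E\int_0^\infty D^\delta_s\,ds$ is bounded. Letting $h\downarrow0$, we obtain
$$W^\delta_t(x)\to V_t(x)\quad\text{in }L^1(\Omega),\qquad t\ge0,\ x>0. \tag{3.9}$$
Thus $V_t$ has a concave version on $(0,\infty)$.

The processes $W^\delta_\cdot(x)$ have right-continuous adapted versions, and (3.9) also holds in $L^1([0,T]\times\Omega)$. So $V_\cdot(x)$ has a progressive version, up to a null set of times. The maps $f_s\mapsto E[f_s\mid\mathcal G_{\varepsilon\lfloor s/\varepsilon\rfloor}]$ are contractions of $L^1([0,T]\times\Omega)$. They converge to the identity on bounded continuous adapted processes, hence on all integrable progressive processes. Therefore $w^{\lfloor s/\varepsilon\rfloor}(x/\delta)\to V_s(x)$ in this space.

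Pass to a subsequence such that, for a.e. $(s,\omega)$, we have $D^\delta_s\to D_s$ and the last convergence holds for all rational $x>0$. By concavity it then holds for all $x>0$.

*Step 3: optimality.* For $\eta\ge0$ define the progressive process
$$b^\eta_s=\inf\{x>0:\ V_s'(x+)\le D_s+\eta e^{-s}\}.$$
It is finite for $\eta>0$, because $V_s$ is bounded in $x$. As $\eta\downarrow0$ it increases to $b=b^0$. For $\eta>0$ put
$$b^{\delta,\eta}_k=\delta\min\{i\ge0:\ u_{i+1}(w^k)\le\delta(\gamma_k+\eta e^{-t_k})\}.$$
For fixed $(s,\omega)$, there are only countably many $\eta$ for which $V_s'$ equals $D_s+\eta e^{-s}$ on a nondegenerate interval. For every other $\eta>0$, convergence of the concave functions gives $b^{\delta,\eta}_{\lfloor s/\varepsilon\rfloor}\to b^\eta_s$. By Fubini's theorem, for a.e. $\eta>0$ this convergence holds for a.e. $(s,\omega)$. Fix such an $\eta$.

Fix $t\ge0$ and $x>0$, and use the feedback $l_k=M\mathbf 1_{\{\delta I_k\ge b_k^{\delta,\eta}\}}$. Since $w^k$ is concave, $l_k=M$ exactly when $u\le\delta(\gamma_k+\eta e^{-t_k})$ in (3.7). The loss at step $k$ is therefore at most $\varepsilon M\eta e^{-t_k}$. By (3.9), the expected reward is at least $EV_t(x)-M\eta-o(1)$.

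The rate $\hat l$ solves the problem of Lemma 2.1 for
$$y^\delta_s=\hat X_s+\hat L_s-b^{\delta,\eta}_{\lfloor s/\varepsilon\rfloor},$$
where we put $y^\delta=-\infty$ before $t_{k_0}$. By (3.8), along a further subsequence,
$$y_s^\delta\to x+c(s-t)-(S_s-S_t)-b^\eta_s\quad\text{for a.e. }(s,\omega).$$
Let $l^\eta$ be the threshold strategy at $b^\eta$, with surplus $X^\eta$ and ruin time $\tau^\eta$. By Lemma 2.1, a.s. $\hat l\to l^\eta$ weak-star and $\hat L\to L^\eta$ locally uniformly. Using (3.8) again, we may assume $\min_{[t,s]}\hat X\to\inf_{[t,s]}X^\eta$ for a.e. $(s,\omega)$.

This limit is negative for $s>\tau^\eta$, so the expected lattice reward collected after $\tau^\eta$ tends to zero. The expected reward collected before $\tau^\eta$ is at most $E\int_t^{\tau^\eta}D^\delta_s\hat l_s\,ds$, which tends to $EJ_t(x,l^\eta)$. Hence
$$EJ_t(x,l^\eta)\ge EV_t(x)-M\eta .$$

The same argument shows that the expected return of a threshold strategy is upper semicontinuous under a.e. convergence of the threshold and convergence of the initial capital. Letting $\eta\downarrow0$, the threshold strategy at $b$ satisfies $EJ_t\ge EV_t(x)$, and so $J_t=V_t(x)$ a.s. Letting $x\downarrow0$, its expected return from $0$ is at least $EV_t(0+)\ge EV_t(0)$. This proves optimality and continuity at $0$. $\square$

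## 4 A Nonnegative Process as an Interest Rate

### 4.1 Deterministic Rates

The first result serves as a benchmark. It covers deterministic nonnegative rates, finite horizons, and the geometric Brownian discounting factor of [17].

**Theorem 4.1.** *Let $G$ be DFR and $M\le c$. Suppose that the discounting factor is $D_t=Z_tP(t)$, where $Z$ is a nonnegative $(\mathcal G_t)$-martingale and $P\ge0$ is deterministic and nonincreasing. Then the model has the threshold property.*

**Proof.** Put $P_k=P(t_k)\mathbf 1_{\{k<K\}}$. Since $T_{h\gamma}(hv)=hT_\gamma v$ for $h\ge0$, we have $v^k=Z_{t_k}f^k$, where $f^K=0$ and $f^k=T_{P_k}f^{k+1}$.

Call a pair $(f,\gamma)$ good if $f$ is concave and $u(T_\gamma f)\ge u(f)$. The pair $(0,\gamma)$ is good. By Theorem 3.3, it suffices to show that $(T_\gamma f,\gamma')$ is good whenever $(f,\gamma)$ is good and $\gamma'\ge\gamma$.

By (3.5), for $n\ge1$,
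$$0\le u_n(T_\gamma f)-u_n(f)=aB_n(f)+\delta\{H_\gamma(u_{n+1}(f))-H_\gamma(u_n(f))\}\le aB_n(f).$$
Lemma 3.1 shows that $\tilde f=T_\gamma f$ is concave and that $u(T_\gamma\tilde f)\ge u(\tilde f)$. Moreover,
$$(T_{\gamma'}\tilde f-T_\gamma\tilde f)_i=\delta M\big\{(\delta\gamma'-u_{i+1}(\tilde f))^+-(\delta\gamma-u_{i+1}(\tilde f))^+\big\}$$
is nonnegative and nondecreasing in $i$. Hence $u(T_{\gamma'}\tilde f)\ge u(\tilde f)$. $\square$

### 4.2 Random Rates

For a random rate, the induction must pass through the conditional expectation in (3.6). We therefore need an inequality that is jointly convex in the value and the discount. We use the statement that one more period cannot add more than one period of maximal dividends.

**Theorem 4.2.** *Let $G$ be DFR and $M\le c-\lambda\mu$. If the discounting factor is a supermartingale, then the model has the threshold property. In particular, this holds for every nonnegative short rate that is independent of the claims and satisfies (2.1).*

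**Proof.** Let $\mathcal C$ be the set of pairs $(v,\gamma)$ such that $v$ is concave, $\gamma\ge0$ and
$$T_\gamma v\le v+\varepsilon M\gamma. \tag{4.1}$$
By (3.2), the inequality (4.1) at the index $n-1$ is equivalent to
$$aA_n(v)\ \ge\ \{\delta(c-M)-a\Pi_1\}\,u_n+\delta M(u_n-\delta\gamma)^+ . \tag{4.2}$$
We prove by backward induction that $(v^k,\gamma_k)\in\mathcal C$ a.s. This is clear for $k=K$.

Suppose that it holds for $k+1$. The left side of (4.2) is linear in $v$. The right side is convex in $(v,\gamma)$ and nonincreasing in $\gamma$. Since $E[\gamma_{k+1}\mid\mathcal G_{t_k}]\le\gamma_k$, Jensen's inequality gives $(w^k,\gamma_k)\in\mathcal C$.

By (3.1), the coefficient of $u_n$ in (4.2) is at least $\delta(c-M-\lambda\mu)\ge0$. Thus $A(w^k)\ge0$, and $v^k=T_{\gamma_k}w^k$ is concave by Lemma 3.1. Finally, by the first part of that lemma,
$$T_{\gamma_k}v^k\le T_{\gamma_k}(w^k+\varepsilon M\gamma_k)\le v^k+\varepsilon M\gamma_k .$$
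This completes the induction, and Theorem 3.3 applies. $\square$

## 5 Ornstein–Uhlenbeck and Other Processes as an Interest Rate

When the rate can be negative, $D$ need not be a supermartingale and the proof of (4.1) breaks down. We propagate the inequality $A\ge0$ directly.

**Lemma 5.1.** *Let $0\le M\le c$. If $v$ is concave and $A(v)\ge0$, then for all $\gamma\ge0$ and $n\ge1$,*
$$A_n(T_\gamma v)\ \ge\ \tfrac12A_n(v)+\delta\{d\,p_nu_0-MB_n(v)\}. \tag{5.1}$$

**Proof.** Write $T_\gamma v=T^\circ v+\delta My$, where for $i\ge0$
$$(T^\circ v)_i=v_i+a(\Gamma v-v)_i+\delta c\,u_{i+1},\qquad y_i=(\delta\gamma-u_{i+1})^+ .$$
Let $\hat T$ be given by the formula for $T^\circ$ at all $i\in\mathbb Z$. Extend $A_n$ to all $n\in\mathbb Z$ by its last expression in (3.2). Both are convolution operators, so they commute.

We have $A_0(v)=-\Pi_1u_0$ and $A_n(v)=0$ for $n<0$. Also $T^\circ v=\hat Tv-\delta cu_0\mathbf 1_{\{-1\}}$, and $A_n(\mathbf 1_{\{-1\}})=-p_n$ for $n\ge1$. Therefore, writing $A_n=A_n(v)$,
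$$A_n(T^\circ v)=(1-a-\delta c)A_n+\delta cA_{n+1}+a\sum_{k=0}^{n-1}p_kA_{n-k}+(\delta c-a\Pi_1)p_nu_0 .$$

The sequence $y$ is nonnegative and nondecreasing, so $y\ge\Gamma y$. Furthermore $y_n-y_{n-1}\le z_n$. By (3.2) and (3.3),
$$A_n(y)\ge-\Pi_1z_n=A_n-A_{n+1}-B_n .$$
Add $\delta M$ times this inequality to the previous identity. Then (5.1) follows from $M\le c$, $a+\delta c\le\frac12$ and (3.1). $\square$

Concavity and $A\ge0$ are linear inequalities, so conditional expectations preserve them. By Lemma 3.1 and Theorem 3.3, the threshold property follows by backward induction once we know, for small $\delta$, that
$$w^k\text{ concave and }A(w^k)\ge0\quad\Longrightarrow\quad A(T_{\gamma_k}w^k)\ge0. \tag{5.2}$$

**Theorem 5.2.** *Let the claims be exponential, $c\ge\lambda\mu$ and $M\le c$. Then the model has the threshold property for every discounting factor.*

**Proof.** Here $q_k=(1-e^{-\delta/\mu})\Pi_k$, so $B_n=(1-e^{-\delta/\mu})A_n$ by (3.2). Since $d\ge0$ and $\delta M\le\frac12$, the right side of (5.1) is nonnegative. This proves (5.2). $\square$

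For other claim laws, let $m(x)=E[Y_1-x\mid Y_1>x]$ be the mean excess function.

**Theorem 5.3.** *Let $G$ be DFR with $g(0+)<\infty$ and $m(x)\le C(1+x)$ for some $C$, and let $c>\lambda\mu$. There is $M_0>0$, depending only on $c$, $\lambda$ and $G$, such that for $M\le M_0$ the model has the threshold property for every discounting factor.*

**Proof.** Assume $M\le d/2$. Put $c'=c-d/2$ and $\rho=\lambda\mu/c'<1$.

We first bound the slope of $w^k$ at large surplus. The weights $\nu_j=aq_j/(\delta c')$, $j\ge1$, have total mass $\rho_\delta\le\rho$. Let $\phi$ be the distribution function of the law $(1-\rho_\delta)\sum_{n\ge0}\nu^{*n}$ on the nonnegative integers. Then $\phi_0\ge1-\rho$. The renewal equation $u_n(\phi)=\sum_{j\ge1}\nu_ju_{n-j}(\phi)$, $n\ge1$, says that
$$a(\Gamma\phi-\phi)_i+\delta c'u_{i+1}(\phi)=0,\qquad i\ge0 .$$
Take $l=M$ in (3.4) and use $c-M\ge c'$. For constants $R\ge0$ this gives $T_\gamma(R\phi)\ge(R+\varepsilon M\gamma)\phi$. Also $T_\gamma R\le R+\varepsilon M\gamma$. By induction,
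$$R_k\phi\le w^k\le R_k,\qquad R_k=\varepsilon M\,E\Big[\sum_{j>k}\gamma_j\,\Big|\,\mathcal G_{t_k}\Big]. \tag{5.3}$$

For $x\ge1$ we have $\sum_{j\delta>x}\nu_j\le(\lambda/c')\int_{x-1}^\infty\bar G(y)\,dy$. Together with $\rho_\delta\le\rho<1$, this shows that
$$\psi(x):=\sup_\delta\big(1-\phi_{\lfloor x/\delta\rfloor}\big)\downarrow0\quad\text{as }x\to\infty .$$
Choose $x_0\ge1$ with $4(1+2C)\psi(x_0/2)\le1-\rho$, and set
$$M_0=d\,\min\Big\{\frac12,\ \frac{g(x_0+1)}{g(0+)}\Big\}.$$

Let $M\le M_0$, and let $v=w^k$ satisfy the hypothesis of (5.2). By concavity and (5.3),
$$\frac n2\,u_n\le v_n-v_{\lfloor n/2\rfloor}\le R_k\,\psi(n\delta/2)\le\frac{u_0\,\psi(n\delta/2)}{1-\rho}.$$
If $n\delta\ge1$, then $\Pi_n/q_n\le1+m(n\delta)/\delta\le(1+2C)n$. Hence
$$2\Pi_nu_n\le q_nu_0\qquad\text{for }n\delta\ge x_0. \tag{5.4}$$

By Lemma 3.1, $u_0\ge u_1\ge\cdots$. So all terms are nonnegative in the sum
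$$\sum_{j=1}^nq_j(u_{n-j}-u_n)=A_n+\Pi_{n+1}u_n .$$
Keeping only the last term gives the first inequality below. The bound $p_j/q_j\le p_0\le\delta g(0+)$ gives the second:
$$A_n\ge q_nu_0-\Pi_nu_n,\qquad B_n\le\delta g(0+)\,(A_n+\Pi_{n+1}u_n).$$

If $n\delta\ge x_0$, then (5.4) yields $\Pi_{n+1}u_n\le A_n$, so $B_n\le2\delta g(0+)A_n$.

If $n\delta<x_0$, then $A_1\ge0$ yields $\Pi_{n+1}u_n\le\Pi_1u_1\le u_0$. In this case also $d\,p_n\ge d\,\delta g(x_0+1)\ge M\delta g(0+)$.

In both cases (5.1) gives
$$A_n(T_{\gamma_k}v)\ge\big(\tfrac12-2\delta^2Mg(0+)\big)A_n,$$
which is nonnegative for small $\delta$. This proves (5.2). $\square$

The assumptions on $G$ in Theorem 5.3 hold for finite mixtures of exponential laws and for Pareto laws with finite mean. We now return to the model of [17].

**Corollary 5.4.** *Let $dr_t=\hat a(\hat b-r_t)\,dt+\hat\sigma\,dB_t$, where $B$ is a Brownian motion that is independent of the claims and generates $(\mathcal G_t)$. Assume $\hat a>0$ and $\hat b>\hat\sigma^2/(2\hat a^2)$. Let $V(r,x)$ be the value at time $0$ for $r_0=r$. Under the assumptions of Theorem 5.2 or Theorem 5.3, $V(r,\cdot)$ is concave. It is optimal to pay nothing when $X_t<b^*(r_t)$ and to pay at rate $M$ when $X_t>b^*(r_t)$, where*
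$$b^*(r)=\inf\{x>0:\ V_x(r,x+)\le1\}<\infty .$$

**Proof.** The Vasicek bond price formula gives $ED_t\le C_r\exp\{-(\hat b-\hat\sigma^2/(2\hat a^2))t\}$. Since $r$ is Gaussian, $E\exp\int_0^T|r_s|\,ds<\infty$. So (2.1) holds. By the Markov property, $V_t(x)=D_tV(r_t,x)$, and (2.2) becomes $b_t=b^*(r_t)$. The threshold is finite because $V(r,\cdot)$ is bounded. $\square$

Convexity of the ultimate ruin probability and of the Laplace transform of the ruin time is studied in [14]. Lemma 5.1 gives a result at fixed times. Let $\Psi(T,x)$ be the probability of ruin by time $T$ when no dividends are paid.

**Corollary 5.5.** *Let $G$ be DFR. Then $\Psi(T,\cdot)$ is convex on $[0,\infty)$ for every $T>0$ if and only if $c\ge\lambda\mu$.*

**Proof.** Let $d\ge0$. The sequence $v\equiv1$ is concave and has $A_n=q_n\ge0$. By Lemmas 3.1 and 5.1 with $M=0$, all iterates $(T^\circ)^k1$ are concave. They are the $k$-step survival probabilities of the uncontrolled chain. By (3.8) and the argument for (3.9), they converge after rescaling to $1-\Psi(T,x)$ for $x>0$. This function is therefore concave on $(0,\infty)$. Being nondecreasing, it is concave on $[0,\infty)$.

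Let $d<0$. By the law of large numbers, the survival probability up to $T$ tends to $0$ at $x=|d|T/2$ and to $1$ at $x=2|d|T$, as $T\to\infty$. For a nonnegative concave function, the first value would be at least a quarter of the second. $\square$

## 6 Sharpness of the Bounds on the Dividend Rate

**Theorem 6.1.** *Let $0<d<c$, and consider the following two situations.*

1. *The claims are exponential with $c-\lambda\mu=d$, and $M>c$.*
2. *$d<M\le c$, and $\lambda$ and a mixture $G$ of two exponential laws are suitably chosen with $c-\lambda\mu=d$.*

*In each of them there are a short rate, independent of the claims and taking three positive values, and initial capitals $0<y_1<y_2$, such that no threshold process is optimal from both $y_1$ and $y_2$ at time $0$.*

The example is a company that faces a sharp rise of the interest rate at a nearby date $T$, with a small chance that the rise is cancelled. We first solve a limiting problem in which this chance appears as a running reward.

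Take exponential claims of mean one and $\lambda<c<M$. Put $R=1-\lambda/c$. The probability of eternal survival without dividends is $\varphi(x)=1-(\lambda/c)e^{-Rx}$.

**Lemma 6.2.** *For small $T>0$ there is a continuous function $\alpha>0$ on $[0,T]$ such that, with $x_1=(M-c)T$, the function*
$$U(x)=\sup_lE\int_0^{T\wedge\tau}\{l_s+\alpha(s)\varphi(X_s)\}\,ds$$
*satisfies*
$$U(x_1/2)-x_1/2<\min\{U(0),\ U(x_1)-x_1\}. \tag{6.1}$$

**Proof.** Let $\bar x(s)=(M-c)(T-s)$ and $\chi(x)=(1-e^{-Rx})/(1-e^{-x})$. The function $\chi$ is smooth, with $\chi(0)=R$ and $\chi'(0)=R(1-R)/2>0$. Define $\kappa$ and $\alpha$ by the linear equation
$$\kappa'+c-\lambda\kappa+R\alpha=0,\qquad\kappa(T)=0,\qquad\alpha(s)=\frac{c(1-\kappa(s))}{\chi(\bar x(s))}.$$
For small $T$ we have $0\le\kappa\le\frac12$, so $\alpha>0$.

Put $w(s,x)=(x+\kappa(s))\mathbf 1_{\{x\ge0\}}$. For $x\ge0$,
$$\int_0^xw(s,x-y)e^{-y}dy-w(s,x)=-1+(1-\kappa(s))e^{-x}.$$
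By Dynkin's formula, the expected reward of any strategy from $x$ equals
$$x+\kappa(0)+E\int_0^{T\wedge\tau}F(s,X_s)\,ds-E\,w(T\wedge\tau,X_{T\wedge\tau}), \tag{6.2}$$
where
$$
\begin{aligned}
F(s,y)&=\kappa'+c-\lambda+\lambda(1-\kappa)e^{-y}+\alpha\varphi(y)\\
&=\lambda(1-\kappa(s))(1-e^{-y})\Big(\frac{\chi(y)}{\chi(\bar x(s))}-1\Big).
\end{aligned}
$$
If $x\le x_1$, the surplus stays in $[0,MT]$ before $T\wedge\tau$. On this range,
$$F(s,y)=f(s,y)\,y\,(y-\bar x(s)),\qquad C^{-1}\le f\le C,$$
with $C$ independent of small $T$. We consider three initial capitals.

From $0$, pay at rate $c$. Both expectations in (6.2) vanish, so $U(0)\ge\kappa(0)$.

From $x_1$, pay at rate $M$ when the surplus is positive and at rate $c$ when it is zero. Then $X\le\bar x$, and ruin occurs only at a claim, so the last term of (6.2) vanishes. Before the first claim $X=\bar x$ and $F=0$. A claim occurs with probability at most $\lambda T$, and $|F|=O(T^2)$. Hence
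$$U(x_1)-x_1\ge\kappa(0)-O(T^4).$$

From $x_1/2$, take any strategy. If $s\le x_1/(4M)$ and no claim has occurred, then $X_s\ge x_1/4$ and $\bar x(s)-X_s\ge x_1/4$. Thus $E\int_0^{T\wedge\tau} F^-ds\ge c_1T^3$, with $c_1>0$ independent of the strategy and of small $T$.

Let $\Lambda\ge0$ denote the last expectation in (6.2). If $s<\tau$, $X_s>\bar x(s)$ and no claim occurs in $(s,T]$, then the company survives and $X_T\ge X_s-\bar x(s)$. Therefore
$$E[(X_s-\bar x(s))^+;\ s<\tau]\le e^{\lambda T}\Lambda,\qquad E\int_0^{T\wedge\tau}F^+ds\le CMT^2e^{\lambda T}\Lambda\le\Lambda$$
for small $T$. So $U(x_1/2)-x_1/2\le\kappa(0)-c_1T^3$, and (6.1) follows. $\square$

**Proof of Theorem 6.1.** We write $V=V_0$.

*Step 1: Lipschitz continuity.* Suppose that $r\ge\theta>0$ and that $g$ is bounded. A company with capital $x$ can imitate one with capital $x+h$, capping its dividend rate at $c$ when its own surplus is zero. The gap between the surpluses stays in $[0,h]$, and the dividends missed before ruin total at most $h$. A claim at time $s$ ruins only the poorer company with conditional probability at most $h\sup g$, at a cost of at most $e^{-\theta s}M/\theta$. Hence
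$$0\le V(x+h)-V(x)\le(1+\lambda M\theta^{-2}\sup g)\,h. \tag{6.3}$$
The same bound holds for the problem restarted at any later time.

*Step 2: the interest rate.* In situation 1, choose the monetary unit so that $\mu=1$, and take $T$ and $\alpha$ from Lemma 6.2. For small $\theta>0$, let $\sigma$ be independent of the claims, with density $\theta\alpha(s)/d$ on $[0,T]$ and its remaining mass at $\infty$. Define
$$r_s=\begin{cases}2\theta,&s<\sigma\wedge T,\\ \theta,&s\ge\sigma,\\ 1/\theta,&s\ge T,\ \sigma=\infty,\end{cases}$$
and let $(\mathcal G_t)$ be generated by $r$.

Let $V^\theta$ be the value function for the constant rate $\theta$. We claim that
$$\theta V^\theta\to d\,\varphi\quad\text{locally uniformly as }\theta\to0. \tag{6.4}$$
Let $X^0$ be the surplus without dividends, $\tau_0$ its ruin time, and $X^*_s=\sup_{v\le s\wedge\tau_0}X^0_v$. Every strategy has $L_{s\wedge\tau}\le X_s^*\le x+cs$, and $X^*_s/s\to d\,\mathbf 1_{\{\tau_0=\infty\}}$ a.s. Thus
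$$\theta V^\theta(x)\le\theta^2\int_0^\infty e^{-\theta s}EX_s^*\,ds\to d\,\varphi(x).$$
Conversely, pay nothing until time $s_0$ and pay at a rate $d'<d$ afterwards. The probability of eternal survival tends to $\varphi(x)$ as $s_0\to\infty$, so $\liminf\theta V^\theta(x)\ge d'\varphi(x)$. The functions are monotone in $x$ and the limit is continuous, which proves (6.4).

Before $\sigma$, a strategy depends on the claims only. After $\sigma$, the rate is constant. On $\{\sigma=\infty\}$, the dividends after $T$ are worth at most $M\theta$. Dynamic programming at $\sigma$ therefore gives
$$V(x)=\sup_lE\int_0^{T\wedge\tau}e^{-2\theta s}\Big\{P(\sigma>s)\,l_s+\frac{\alpha(s)}d\,\theta V^\theta(X_s)\Big\}ds+O(\theta).$$
By (6.4), $V(x)\to U(x)$ as $\theta\to0$. Fix $\theta$ so small that (6.1) holds for $V$. By (6.3), the point $0$ in (6.1) can be replaced by a small positive one. So there are $0<x'<x''<x'''$ with
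$$V(x'')-x''<\min\{V(x')-x',\ V(x''')-x'''\}. \tag{6.5}$$

*Step 3: situation 2.* Choose $c'\in(d,M)$. Apply Step 2 to the model with premium rate $c'$ and exponential claims of mean one and intensity $c'-d$. This gives a rate $r$ and a value function $V$ satisfying (6.5).

Raise the premium rate to $c$, and add an independent stream $S^{(n)}$ of exponential claims with mean $1/n$ and intensity $n(c-c')$. The combined claim law is a mixture of two exponential laws, and the net profit rate is still $d$. Call the new value function $V^{(n)}$. It does not change if the company is told which stream each claim comes from, since these labels can be generated from the claim sizes by independent randomization.

Under the same dividends, the surpluses of the two models differ by $S^{(n)}_s-(c-c')s$. This martingale has variance $2(c-c')s/n$, so it tends to zero locally uniformly in probability. A strategy of the old model is a strategy of the new one, and the converse holds conditionally on $S^{(n)}$. Since $D_s\le e^{-\theta s}$, for each $h>0$ we get
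$$V(x)\le V^{(n)}(x+h)+o(1),\qquad V^{(n)}(x)\le V(x+h)+o(1).$$
By continuity of $V$, $V^{(n)}\to V$ on $(0,\infty)$. So (6.5) holds for $V^{(n)}$ when $n$ is large. Fix such an $n$ and rename $V^{(n)}$ as $V$.

*Step 4: thresholds are not optimal.* In both situations $V$ is Lipschitz and satisfies (6.5). Hence it has points of differentiability $0<y_1<y_2$ with
$$V'(y_1)<1<V'(y_2).$$
Let $\zeta$ be the minimum of $\sigma$ and the first claim time. Before $\zeta$ every strategy is deterministic. Given an optimal strategy from $y_i$, let $\ell_i(h)$ be the amount it pays during $[0,h]$ on $\{\zeta>h\}$, for small $h$.

For $l_0\in\{0,M\}$, start a second company from $y_i+l_0h-\ell_i(h)$, and let it pay at rate $l_0$ until $\zeta\wedge h$. On $\{\zeta>h\}$ the two companies have the same surplus at time $h$. The event $\{\zeta\le h\}$ has probability $O(h)$. On it, the dividends and the surpluses differ by $O(h)$. So do the expected continuation values, by (6.3) and the boundedness of $g$. Consequently
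$$V\big(y_i+l_0h-\ell_i(h)\big)\ge V(y_i)+l_0h-\ell_i(h)-O(h^2),$$
and therefore
$$(V'(y_i)-1)\,(l_0h-\ell_i(h))\ge-o(h).$$
Taking $l_0=M$ for $i=1$ and $l_0=0$ for $i=2$, we obtain
$$\ell_1(h)=Mh-o(h),\qquad\ell_2(h)=o(h).$$

For small $h$, the surplus from $y_1$ stays strictly below the surplus from $y_2$ on $[0,h]$. A common threshold process would therefore force $\ell_1(h)\le\ell_2(h)$. This is a contradiction. $\square$

## 7 Concluding Remarks

Theorems 4.2, 5.2 and 6.1 give two exact statements. Fix a premium rate $c$ and a net profit rate $d\in(0,c)$, and consider discounting factors that are independent of the claims and satisfy (2.1).

- Thresholds are optimal for all DFR claim models and all nonnegative interest rates if and only if $M\le d$.
- For exponential claims, thresholds are optimal for all discounting factors if and only if $M\le c$.

The restriction $M<c$, adopted in [17] to simplify the computations, thus marks the boundary of the threshold rule for exponential claims. In the first statement, the condition says that the company never distributes more per unit time than it earns on average.

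Several questions remain open. We do not claim that the constant $M_0$ in Theorem 5.3 is the best possible. The interest rate in Theorem 6.1 is not a diffusion, and for the Vasicek model with non-exponential DFR claims we do not know whether thresholds can fail when $M_0<M\le c$. Finally, all our proofs use the independence of the claims and the interest rate.

## References

[1] E. Akyildirim, I. E. Güney, J.-C. Rochet, H. M. Soner. Optimal dividend policy with random interest rates. *J. Math. Econom.* 51 (2014).

[2] S. Asmussen, M. Taksar. Controlled diffusion models for optimal dividend pay-out. *Insurance Math. Econom.* 20 (1997).

[3] P. Azcue, N. Muler. Optimal dividend policies for compound Poisson processes: the case of bounded dividend rates. *Insurance Math. Econom.* 51 (2012).

[4] E. Bandini, T. De Angelis, G. Ferrari, F. Gozzi. Optimal dividend payout under stochastic discounting. *Math. Finance* 32 (2022). arXiv:2005.11538.

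[5] M. Brown. Bounds, inequalities, and monotonicity properties for some specialized renewal processes. *Ann. Probab.* 8 (1980).

[6] N. G. de Bruijn, P. Erdős. On a recursion formula and on some Tauberian theorems. *J. Res. Nat. Bur. Standards* 50 (1953).

[7] B. de Finetti. Su un'impostazione alternativa della teoria collettiva del rischio. *Trans. XVth Int. Congress of Actuaries* 2 (1957).

[8] J. Eisenberg. Optimal dividends under a stochastic interest rate. *Insurance Math. Econom.* 65 (2015).

[9] J. Eisenberg, S. Kremsner, A. Steinicke. Two approaches for a dividend maximization problem under an Ornstein–Uhlenbeck interest rate. arXiv:2108.00234.

[10] H. U. Gerber, E. S. W. Shiu. On optimal dividend strategies in the compound Poisson model. *N. Am. Actuar. J.* 10 (2006).

[11] Z. Jiang. Optimal dividend policy when cash reserves follow a jump-diffusion process under Markov-regime switching. *J. Appl. Probab.* 52 (2015).

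[12] H. J. Kushner, P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed. Springer, 2001.

[13] A. E. Kyprianou, R. Loeffen, J.-L. Pérez. Optimal control with absolutely continuous strategies for spectrally negative Lévy processes. *J. Appl. Probab.* 49 (2012).

[14] D. Landriault, B. Li, S.-H. Loke, G. E. Willmot, D. Xu. A note on the convexity of ruin probabilities. *Insurance Math. Econom.* 74 (2017).

[15] R. L. Loeffen, J.-F. Renaud. De Finetti's optimal dividends problem with an affine penalty function at ruin. *Insurance Math. Econom.* 46 (2010).

[16] L. Miao. When are dividend barriers optimal? A distributional characterization in renewal risk models. arXiv:2611.00827.

[17] L. Tian, X. Zhang. Optimal dividend of compound Poisson process under a stochastic interest rate. arXiv:1807.08081.

[18] J. Wei, R. Wang, H. Yang. Optimal threshold dividend strategies under the compound Poisson model with regime switching. In *Stochastic Analysis with Financial Applications*, Birkhäuser, 2011.
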